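# Symmetry, Stability and Identification in Cyclic Causal Models with General Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal effect identification asks which effects in a known causal graph are determined by the distribution of the measured variables. Two obstacles often occur together: unmeasured causes may act nonlinearly, and measured variables may form feedback loops. For linear non-Gaussian models with arbitrary confounding, Tramontano, Drton and Etesami gave a complete criterion for acyclic graphs. They showed that it is not sufficient with feedback and left the cyclic case open.

This paper settles the cyclic case. Section 2 gives a necessary and sufficient graphical criterion for the generic identifiability of a direct effect in any mixed graph, and counts the values that the effect can take. Section 3 shows that deciding identifiability is polynomial-time equivalent to Graph Isomorphism. Section 4 shows that the problem stays at least this hard when the system is assumed stable. If the matrix of absolute coefficients is stable, maximum flows decide the identifiability of both direct and total effects.

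# 1 Introduction

Supply and demand, gene regulation and interacting symptoms are commonly described by simultaneous linear equations. The researcher may know which equations share unmeasured causes without knowing how many such causes there are or how they act. Non-Gaussian noise can still reveal the coefficients, because a wrong coefficient tends to make two residuals dependent when the graph says they are independent.

Feedback adds a second difficulty. After recovering the equations, one must decide which variable each equation belongs to. We determine exactly when this can be done.

## 1.1 Background for Causal Effect Identification

### 1.1.1 Mixed Graph and SEM

A **mixed graph** $G$ on a finite set $V$ has directed edges $j\to v$ and bidirected edges $u\leftrightarrow v$, with no self-loops. Directed cycles are allowed, and two vertices may be joined by several kinds of edge. Write
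$$P_v=pa(v)\cup\{v\},\qquad N(v)=\{u:u\leftrightarrow v\}\cup\{v\}.$$
Two vertex sets are **separated** if they are disjoint and no bidirected edge joins them.

The structural equation model (SEM) of $G$ is
$$X_v=\sum_{j\in pa(v)}\lambda_{jv}X_j+\varepsilon_v ,$$
or $WX=\varepsilon$ with $W=I-\Lambda^\top$. The parameter space $\mathcal W$ consists of the invertible matrices with unit diagonal whose row $w_v$ is supported in $P_v$. Put $B=W^{-1}$. A statement holds for **generic** $W$ if it holds outside a Lebesgue null set.

### 1.1.2 Markov and Generic Noise Assumption

We use the assumptions of [16].

**Markov Assumption:** $\varepsilon_S$ and $\varepsilon_{S'}$ are independent whenever $S$ and $S'$ are separated.

This is equivalent to the connected set Markov property of [16], as one sees by splitting $S$ into bidirected components.

**Generic Noise Assumption:** If $a^\top\varepsilon$ and $b^\top\varepsilon$ are independent, then the supports of $a$ and $b$ are separated.

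Section 5 of [16] justifies this as a genericity condition. Neither assumption requires the confounders to act linearly.

Let $X=W^{-1}\varepsilon$, where $\varepsilon$ satisfies both assumptions. The **fiber** $F(W)$ is the set of $\tilde W\in\mathcal W$ for which $\tilde WX$ satisfies the Markov Assumption. These are the parameters compatible with the distribution of $X$. Lemma 2.2 will show that the fiber does not depend on $\varepsilon$. A parameter is **generically identifiable** if it is constant on $F(W)$ for generic $W$.

### 1.1.3 Path Rank and Transversal Matroid

Let $f(R,Q)$ be the largest number of vertex-disjoint directed paths from $R$ to $Q$, with one-vertex paths allowed. It is a maximum flow value.

**Fact 1** [13, 14]. In any directed graph, $\operatorname{rank}B_{Q,R}=f(R,Q)$ for generic $W$.

A **transversal** of subsets $S_1,\dots,S_d$ of $V$ is a set of $d$ distinct representatives. If a transversal exists, the transversals are the bases of a matroid $M$ on $V$, and the family is said to **present** $M$.

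**Fact 2** [7]. If row $i$ of a $d\times|V|$ matrix is supported in $S_i$, then each nonzero maximal minor has a transversal as its column set. For generic entries, the column matroid is $M$.

Let $\operatorname{ext}_M(S)$ be the complement of the union of the circuits of $M$ that avoid $S$. Equivalently, it is $S$ together with the coloops of the restriction of $M$ to $V\setminus S$. The first description gives
$$S\subseteq S'\subseteq \operatorname{ext}_M(S)\ \Longrightarrow\ \operatorname{ext}_M(S')=\operatorname{ext}_M(S).\tag{1}$$

**Fact 3** (unique maximal presentation [3]). If $S_1,\dots,S_d$ present a matroid $M$ of rank $d$, then so do $\operatorname{ext}_M(S_1),\dots,\operatorname{ext}_M(S_d)$. This multiset depends only on $M$.

For each vertex define
$$D_v=\{u:N(u)\subseteq N(v)\},\qquad R_v=V\setminus D_v,\qquad r_v(Q)=f(R_v,Q).$$
Note that $u\in D_v$ implies $D_u\subseteq D_v$. Let $M_v$ be the matroid presented by $(P_u)_{u\in D_v}$. The set $D_v$ is one of its bases.

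For an invertible matrix $W$, let $U_v(W)$ be the span of its rows in $D_v$, and let $U(W)=(U_v(W))_{v\in V}$. A row vector $z$ lies in $U_v(W)$ exactly when $zB$ vanishes on $R_v$. Write $\mathbb R^Q$ for the vectors supported in $Q$. Facts 1 and 2 give, for generic $W$ and all $Q\subseteq V$,
$$\dim\big(U_v(W)\cap\mathbb R^Q\big)=|Q|-r_v(Q)=|D_v|-\operatorname{rank}_{M_v}(V\setminus Q).\tag{2}$$
In particular, $r_u=r_v$ if and only if $M_u=M_v$.

**Path Condition** for the edge $j\to v$: $\ r_v(pa(v)\setminus\{j\})=r_v(pa(v))-1$.

## 1.2 Earlier Approaches to Identification with Feedback or Confounding

### 1.2.1 Covariance Methods

The half-trek criterion [8] applies to cyclic mixed graphs and is sufficient for identification from the covariance matrix. Graphs with at most one edge between any two vertices have covariance models of the expected dimension [1], which gives finitely many solutions generically. These methods do not use non-Gaussianity.

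### 1.2.2 Independent Component Analysis

With independent non-Gaussian errors, $W$ is determined up to row permutation and scaling [10]. A recent paper [17] gives exact conditions for direct effects in cyclic models with independent errors, and also treats linear latent variables with no measured parents. For linear latent variables, [15] characterizes identifiable effects in acyclic graphs, and [4] characterizes equivalence of cyclic graphs through matching ranks. All of these require a linear mixture of independent sources.

### 1.2.3 General Confounding

In the model of Section 1.1, Tramontano, Drton and Etesami [16, Theorem 3.6] prove that the Path Condition is necessary and sufficient when $G$ is acyclic. Their Section 6 gives partial results for cyclic graphs: the criterion remains necessary for identifying $\Lambda$, but it is not sufficient even for a two-cycle. To our knowledge, no complete criterion has been given since.

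## 1.3 Overview of the Paper

Section 2 supplies the missing condition, which concerns automorphisms of the bidirected graph. Section 3 turns the criterion into an algorithm and determines the complexity of the problem. Section 4 treats two stability assumptions, and Section 5 concludes. Two lemmas are proved in the Appendix.

# 2 Identifying Direct Effects with Cycles

## 2.1 Symmetries and the Graphical Criterion

Vertices $u,v$ are **twins** if $N(u)=N(v)$, or equivalently $D_u=D_v$. The twin class of $v$, which contains $v$, is written $[v]$.

**Symmetry:** A symmetry of $G$ is an automorphism $\pi$ of its bidirected part such that
$$r_{\pi v}(Q)=r_v(Q)\qquad\text{for all }v\in V,\ Q\subseteq V.$$

The set $Q$ is not permuted, and $\pi$ need not preserve directed edges. The symmetries form a group $\Gamma$. It contains the group $\Gamma_0$ of permutations that map each twin class to itself. Let $o(v)$ be the number of distinct classes $[\pi v]$ with $\pi\in\Gamma$.

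**Theorem 2.1.** *Let $G$ be any mixed graph. The following hold for generic $W$.*

*(a) The fiber is a disjoint union of $|\Gamma|/|\Gamma_0|$ sets. Each is dense and open in an affine space of dimension $\sum_v\big(|pa(v)|-r_v(pa(v))\big)$.*

*(b) If $j\to v$ satisfies the Path Condition, then $\lambda_{jv}$ takes exactly $o(v)$ values on the fiber. Otherwise it takes every real value, with at most one exception.*

*Hence $\lambda_{jv}$ is generically identifiable if and only if the Path Condition holds and every symmetry maps $v$ into $[v]$.*

*Proof.* We first describe the fiber by linear algebra. For an automorphism $\pi$ of the bidirected part, let
$$F_\pi(W)=\{\tilde W\in\mathcal W:\ \tilde w_v\in U_{\pi v}(W)\text{ for all }v\}.$$

**Lemma 2.2.** *For every $W\in\mathcal W$, the fiber is the union of the sets $F_\pi(W)$. A matrix $\tilde W\in\mathcal W$ lies in $F_\pi(W)$ if and only if $U_v(\tilde W)=U_{\pi v}(W)$ for all $v$.*

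The proof is in the Appendix. It remains to find the nonempty pieces and the values of $\lambda_{jv}$ on them.

*Step 1: only symmetries contribute.* Let $W$ be generic and let $\tilde W\in F_\pi(W)$. The rows of $W$ in $D_{\pi v}$ and the rows of $\tilde W$ in $D_v$ span the same space, so they have the same nonzero maximal minors. By Fact 2, every basis of $M_{\pi v}$ is a basis of $M_v$. This needs no genericity of $\tilde W$. Following these inclusions around a cycle of $\pi$ shows that they are equalities. Thus $\pi\in\Gamma$.

*Step 2: every symmetry contributes.* For a tuple of subspaces $U$, put $(\pi U)_v=U_{\pi v}$.

**Lemma 2.3.** *Let $\pi\in\Gamma$, and let $\mathcal E$ be any set of tuples of subspaces. If $U(W)\in\mathcal E$ for generic $W\in\mathcal W$, then $\pi U(W)\in\mathcal E$ for generic $W\in\mathcal W$.*

The proof, also in the Appendix, enlarges the supports of the rows until $\pi$ acts by permuting rows. Apply the lemma with $\mathcal E=\{U(\tilde W):\tilde W\in\mathcal W\}$. By Lemma 2.2, $F_\pi(W)$ is nonempty for generic $W$.

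*Step 3: the shape of the fiber.* Define
$$L_{v,u}=\{z\in U_u(W)\cap\mathbb R^{P_v}:z_v=1\}.$$
For $\pi\in\Gamma$, the set $F_\pi(W)$ consists of the invertible matrices in the affine space $\prod_vL_{v,\pi v}$. Being nonempty, it is dense and open there. The direction space of $L_{v,\pi v}$ is $U_{\pi v}(W)\cap\mathbb R^{pa(v)}$. By (2) and $r_{\pi v}=r_v$, its dimension is $|pa(v)|-r_v(pa(v))$.

The rows of $W$ are independent, so $U_u(W)=U_{u'}(W)$ exactly when $u,u'$ are twins. By Lemma 2.2, $F_\pi(W)$ and $F_{\pi'}(W)$ coincide if $\pi^{-1}\pi'\in\Gamma_0$ and are disjoint otherwise. This proves (a).

*Step 4: the values of one coefficient.* The coordinate $z_j$ is constant on $L_{v,\pi v}$ if and only if
$$U_{\pi v}(W)\cap\mathbb R^{pa(v)}=U_{\pi v}(W)\cap\mathbb R^{pa(v)\setminus\{j\}}.$$
By (2), this is the Path Condition, for every $\pi\in\Gamma$.

If the condition fails, choose $\delta\in U_v(W)\cap\mathbb R^{pa(v)}$ with $\delta_j\ne0$, and replace $w_v$ by $w_v+t\delta$. The determinant is affine in $t$ and nonzero at $t=0$. The new matrix therefore lies in the fiber for all $t$ with at most one exception.

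Suppose the condition holds. For a subspace $Y$, consider the vectors $z\in Y\cap\mathbb R^{P_v}$ with $z_v=1$. If they exist and share one value of $-z_j$, call it $\theta(Y)$. The values of $\lambda_{jv}$ on the fiber are the numbers $\theta(U_{\pi v}(W))$, $\pi\in\Gamma$. Twins give the same number, so we must show that different classes give different numbers.

Let $u\notin[v]$ be in the $\Gamma$-orbit of $v$. Since $|N(u)|=|N(v)|$, we have $v\notin D_u$. Then $\theta(U_u(W))$ is a semialgebraic function of rows other than $w_v$, whereas $\theta(U_v(W))=\lambda_{jv}$. Hence
$$\theta(U_u(W))\ne\theta(U_v(W))\quad\text{for generic }W.\tag{3}$$
If $\pi_1,\pi_2\in\Gamma$ and $[\pi_1v]\ne[\pi_2v]$, take $u=\pi_1^{-1}\pi_2v$ and apply Lemma 2.3 to (3) with $\pi_1$. This gives $\theta(U_{\pi_2v}(W))\ne\theta(U_{\pi_1v}(W))$ generically, which proves (b). ∎

***Example.*** Without bidirected edges, $D_v=\{v\}$ and the Path Condition always holds. Here $o(v)$ is the number of vertices $u$ with $P_u=P_v$. For a two-cycle this gives two solutions, in agreement with [16].

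***Example.*** Take the cycles $1\to2\to3\to1$ and $4\to5\to6\to4$. Join every pair within each cycle by a bidirected edge, and add $2\leftrightarrow5$ and $3\leftrightarrow6$. Every edge satisfies the Path Condition, and no two vertices have the same $P_v$.

We have $D_2=\{1,2\}$ and $D_3=\{1,3\}$. The bases of both $M_2$ and $M_3$ are the two-element subsets of $\{1,2,3\}$. Likewise $M_5=M_6$, and the only nontrivial symmetry is $(2\,3)(5\,6)$. The second point of the fiber replaces
$$(\lambda_{12},\lambda_{23},\lambda_{31})=(a,b,c)\quad\text{by}\quad\Big(\frac1{bc},\frac1{ac},c\Big),$$
and makes the corresponding change in the other cycle. So $\lambda_{31}$ is identifiable, while $\lambda_{12}$ has two possible values.

Now delete $6\to4$. Then $M_5\neq M_6$, and $\lambda_{12}$ becomes identifiable, although no directed path connects the two groups of variables.

## 2.2 Graphs with at Most One Edge between Two Variables

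**Theorem 2.4.** *If any two vertices of $G$ are joined by at most one edge, then $\Lambda$ is generically identifiable, whatever directed cycles $G$ contains.*

*Proof.* A parent of $v$ is not in $N(v)$, so $pa(v)\subseteq R_v$ and $r_v(pa(v))=|pa(v)|$. By Theorem 2.1(a), it suffices to show $\Gamma=\Gamma_0$.

Suppose $\pi\in\Gamma$ moves a twin class. Choose a moved class $C=[v]$ with $|N(v)|$ smallest, and put $C'=[\pi v]$ and $Z=D_v\setminus C$. The classes in $Z$ are not moved, so $D_{\pi v}=Z\cup C'$.

Both $C$ and $C'$ are bidirected cliques, and each of their vertices has a bidirected edge to each vertex of $Z$. So the directed edges within $Z\cup C\cup C'$ either lie inside $Z$ or run between $C$ and $C'$.

The set $Z\cup C'$ is a basis of $M_{\pi v}=M_v$, hence a transversal of $(P_u)_{u\in Z\cup C}$. The representative $y$ of $P_v$ must lie in $C'$, so $y\to v$. Replacing this representative by $v$ shows that $Z\cup(C'\setminus\{y\})\cup\{v\}$ is a basis of $M_v=M_{\pi v}$. This basis must meet $P_y$, and it can do so only in $v$. Hence $v\to y$ as well, a contradiction. ∎

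# 3 From Identification to Graph Isomorphism

## 3.1 The Algorithm

The definition of a symmetry involves exponentially many sets $Q$, but Fact 3 lets us avoid enumerating them. Write $\operatorname{ext}_u=\operatorname{ext}_{M_u}$ and give $u$ the color
$$c(u)=\text{the multiset }\{\operatorname{ext}_u(P_x):x\in D_u\}.$$
Then $c(u)=c(v)$ if and only if $r_u=r_v$. Ranks in $M_u$ are sizes of maximum bipartite matchings, so the colors can be computed in polynomial time.

> **Algorithm 1: CountEffectValues**
>
> **Input:** a mixed graph $G$ and an edge $j\to v$.
>
> **Output:** the generic number of values of $\lambda_{jv}$.
>
> 1. If the Path Condition fails, return $\infty$.
> 2. Color each vertex $u$ of the bidirected part by $c(u)$.
> 3. For each $u$, test whether a color-preserving automorphism maps $v$ to $u$.
> 4. Return the number of twin classes among the vertices that pass.

The algorithm is correct by Theorem 2.1.

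## 3.2 Complexity of Identification

Graph Isomorphism asks whether two undirected graphs are isomorphic. Graph Automorphism asks whether a graph has a nontrivial automorphism. Equivalence below is under polynomial-time Turing reductions.

**Theorem 3.1.** *Deciding generic identifiability of a given direct effect is equivalent to Graph Isomorphism. Deciding generic identifiability of $\Lambda$ is equivalent to Graph Automorphism. Both lower bounds hold for graphs in which every edge satisfies the Path Condition.*

*Proof.* The vertex-colored versions of the two problems reduce to the uncolored versions by attaching rigid labels [9]. Each test in line 3 is a colored isomorphism test, with $v$ marked in one copy and $u$ in the other. This gives the first upper bound.

For the second, contract each twin class to a vertex colored by $(c(v),|[v]|)$. The automorphism group of this colored graph is $\Gamma/\Gamma_0$. By Theorem 2.1(a), it suffices to test that this group is trivial and that $r_v(pa(v))=|pa(v)|$ for all $v$.

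For the lower bounds, let $H$ be an undirected graph in which $N(u)\subseteq N(v)$ only if $u=v$. Let $G(H)$ have bidirected part $H$ and all possible directed edges. Then $D_v=\{v\}$ and $P_v=V$. All the $M_v$ coincide, every edge satisfies the Path Condition, $\Gamma=\operatorname{Aut}(H)$, and $\Gamma_0$ is trivial.

We may assume that each input graph $K$ is connected, has at least three vertices and is not a star. Indeed, disconnected inputs can be complemented, and the remaining excluded cases can be answered directly. Form $K^*$ by subdividing every edge once and adding a root adjacent to all original vertices.

The graph $K^*$ is connected and bipartite, with minimum degree at least two. It has the required property, since $N(u)\subseteq N(v)$ with $u\neq v$ would create a triangle. The side containing the root has exactly one vertex of degree at least three, and the other side has at least two. So isomorphisms between such graphs preserve the sides and the root, and correspond bijectively to isomorphisms of the original graphs.

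Thus $\Lambda$ is generically identifiable in $G(K^*)$ exactly when $K$ has no nontrivial automorphism. If $H$ is the disjoint union of $K_1^*$ and $K_2^*$, some automorphism moves the first root exactly when $K_1\cong K_2$. An edge into that root is therefore generically identifiable exactly when $K_1\not\cong K_2$. ∎

Consequently, a complete polynomial-time criterion for direct effects exists if and only if Graph Isomorphism is in P. Algorithm 1 runs in quasipolynomial time by [2], and in polynomial time when the bidirected degree is bounded [11].

# 4 Identification under Stability

Feedback models are often assumed to describe an equilibrium. Let $\rho$ denote spectral radius, and let $|\Lambda|$ be the matrix of absolute coefficients.

**Stability Assumption:** $\rho(\Lambda)<1$.

**Absolute Stability Assumption:** $\rho(|\Lambda|)<1$.

The second says that the sums of coefficient products over directed walks converge absolutely. It holds in every acyclic model. Under either assumption, both the true parameter and its competitors are restricted to the corresponding open subset of $\mathcal W$.

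## 4.1 Stable Models

With independent errors and disjoint cycles, stability leaves at most one solution [10]. In our setting it does not remove the isomorphism problem.

**Theorem 4.1.** *Under the Stability Assumption, deciding generic identifiability of a direct effect is at least as hard as Graph Isomorphism.*

*Proof.* Let $H$ consist of $K_1^*$, $K_2^*$ and one isolated vertex for each vertex of $K_1^*$. Consider an edge $j\to v$ of $G(H)$, where $v$ is the first root. If $K_1\not\cong K_2$, this edge is generically identifiable even without stability.

Otherwise, $H$ has an involution $\pi$ that exchanges the two components and fixes the isolated vertices. Partition $V$ into triples $(x,\pi x,z)$ with $z$ isolated. Let $W^0$ be block diagonal, with the first matrix below on every triple:
$$\begin{pmatrix}1&1&\frac12\\-1&1&-\frac12\\1&0&1\end{pmatrix},\qquad
\begin{pmatrix}1&-1&\frac12\\1&1&\frac12\\1&0&1\end{pmatrix}.$$
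Exchanging its first two rows and rescaling to unit diagonal gives the second matrix.

After subtracting the identity, both matrices have characteristic polynomial $t^3+t/2+1/2$. For $|t|\ge1$ we have $|t|^3\ge|t+1|/2$, with equality only at $t=1$, which is not a root. So both are stable.

By continuity, for all $W$ near $W^0$, both $W$ and the matrix $\tilde W\in F_\pi(W)$ with rows $w_{\pi u}/W_{\pi u,u}$ are stable. Row $v$ of $\tilde W$ does not depend on $w_v$. Hence $\tilde\lambda_{jv}\ne\lambda_{jv}$ on a set of positive measure. ∎

## 4.2 Absolutely Stable Models

For $x\ne y$, the **total effect** of $x$ on $y$ is $\tau_{xy}=B_{yx}/B_{xx}$. It is the change in $X_y$ per unit of intervention on $X_x$. Let $J$ be the set of vertices with a directed path to $y$ that avoids $x$. Thus $y\in J$ and $x\notin J$.

**Theorem 4.2.** *Let $G$ be any mixed graph, and make the Absolute Stability Assumption.*

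*(a) A direct effect is generically identifiable if and only if it satisfies the Path Condition.*

*(b) The total effect $\tau_{xy}$ is generically identifiable if and only if*
$$f(R_v\cup\{x\},pa(v))=f(R_v,pa(v))\quad\text{for all }v\in J.$$

When rows are known up to permutation, a bound on cycle products selects one permutation [12]. Our proof extends that idea from single rows to the overlapping subspaces $U_v$, using maximal minors in place of entries.

*Proof. Step 1: principal minors dominate.* Let $W$ be absolutely stable, and set $s=(I-|\Lambda|^\top)^{-1}\mathbf 1$. Then $s>0$ and $|\Lambda|^\top s<s$ entrywise. So
$$W'=\operatorname{diag}(s)^{-1}W\operatorname{diag}(s)=I-C,\qquad \gamma:=\|C\|_\infty<1.$$
In particular, all principal submatrices of $W$ are invertible.

For a nonempty proper subset $D\subset V$, let $Y=-(W'_{D,D})^{-1}W'_{D,V\setminus D}$. If $\|b\|_\infty\le1$, then $a=Yb$ satisfies $a=C_{D,D}a+C_{D,V\setminus D}b$. This gives $\|a\|_\infty\le\gamma\max(\|a\|_\infty,1)$, so $\|Y\|_\infty\le\gamma$. Every nonempty square minor of $Y$ therefore has absolute value less than one.

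For $D'\ne D$ of the same size, $\det W'_{D,D'}/\det W'_{D,D}$ is such a minor, up to sign. With $s^D=\prod_{u\in D}s_u$, we obtain
$$\frac{|\det W_{D,D'}|}{|\det W_{D,D}|}<\frac{s^D}{s^{D'}}.\tag{4}$$

*Step 2: only one piece of the fiber remains.* Suppose $\tilde W\in F_\pi(W)$ is also absolutely stable. Since $U_v(\tilde W)=U_{\pi v}(W)$, the maximal minors of the two spanning matrices are proportional. So
$$q_v:=\frac{|\det W_{D_{\pi v},D_v}|}{|\det W_{D_{\pi v},D_{\pi v}}|}
=\frac{|\det \tilde W_{D_v,D_v}|}{|\det \tilde W_{D_v,D_{\pi v}}|},$$
and all four minors are nonzero.

Suppose $D_{\pi v}\ne D_v$ for some $v$. Multiply (4) over all such $v$, and include the trivial equalities for the others. The weights cancel because $\pi$ is a permutation, so $\prod_vq_v<1$. The same argument for $\tilde W$, with its own weights, gives $\prod_vq_v^{-1}<1$. This is impossible.

Hence the absolutely stable members of the fiber are exactly those of $F_{\mathrm{id}}(W)$. They are obtained by adding to each $w_v$ a vector of
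$$\Delta_v=U_v(W)\cap\mathbb R^{pa(v)},$$
and all sufficiently small additions are allowed. By (2), coordinate $j$ vanishes on $\Delta_v$ exactly when the Path Condition holds. This proves (a).

*Step 3: total effects.* Let $b$ be column $x$ of $B$, scaled so that $b_x=1$. For $v\in J$ we have $P_v\subseteq J\cup\{x\}$ and $w_vb=0$. Since $W_{J,J}$ is invertible, these equations determine $b_J$, and in particular $b_y=\tau_{xy}$.

The space $\Delta_v$ is the left kernel of $B_{pa(v),R_v}$. By Fact 1, the equality in (b) holds at $v$ exactly when $\delta b=0$ for all $\delta\in\Delta_v$. If it holds throughout $J$, every competitor satisfies $\tilde w_vb=0$ for $v\in J$, and so has the same total effect.

If it fails at $v\in J$, choose $\delta\in\Delta_v$ with $\delta b\ne0$, and replace $w_v$ by $w_v+t\delta$. Differentiating the equations for $b_J$ gives
$$\frac{d\tau_{xy}}{dt}\Big|_{t=0}=-(\delta b)\big(W_{J,J}^{-1}\big)_{yv}.$$
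There is a directed path from $v$ to $y$ inside $J$, so the last factor is generically nonzero by Fact 1. This proves (b). ∎

***Example.*** In the two-triangle graph of Section 2.1, the two solutions have cycle products $abc$ and $1/(abc)$. At most one is absolutely stable.

# 5 Conclusion

## 5.1 Summary

Under general confounding, a direct effect can fail to be generically identifiable in exactly two ways. The Path Condition can fail, which leaves a continuum of values. Otherwise, a symmetry can move the affected variable out of its twin class, which leaves $o(v)$ values. Detecting the second failure is equivalent to Graph Isomorphism. It cannot occur under absolute stability, or when any two variables are joined by at most one edge.

## 5.2 Future Work

Under the assumption $\rho(\Lambda)<1$ alone, we proved hardness but gave no exact criterion. Our criterion for total effects requires absolute stability. All results concern the population distribution, and estimation from finite samples remains to be studied.

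# 6 Appendix

## 6.1 Proof of Lemma 2.2

The transformations that appear here form the group found by Draisma, Kuhnt and Zwiernik [5] for Gaussian graphical models. The case $\pi=\mathrm{id}$ is essentially Lemma 3.3 of [16]. For independent errors, compare [6, 10].

*Proof.* Let $A=\tilde WW^{-1}$. Then $\tilde WX=A\varepsilon$ and $\tilde w_v=\sum_uA_{vu}w_u$.

Suppose $A\varepsilon$ satisfies the Markov Assumption. Since $\det A\neq0$, there is a permutation $\pi$ with $A_{v,\pi v}\ne0$ for all $v$. If $v'\notin N(v)$, the Generic Noise Assumption shows that rows $v$ and $v'$ of $A$ have separated supports. In particular, $\pi v'\notin N(\pi v)$. Thus $\pi$ maps nonadjacent pairs to nonadjacent pairs. By counting, it is an automorphism of the bidirected part.

If $A_{vu}\ne0$, the same separation shows that $N(u)$ avoids $\pi v'$ for every $v'\notin N(v)$. Hence $N(u)\subseteq\pi(N(v))=N(\pi v)$. So $\tilde w_v\in U_{\pi v}(W)$.

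Conversely, let $\tilde W\in F_\pi(W)$, so that row $v$ of $A$ is supported in $D_{\pi v}$. If $v'\notin N(v)$, then $D_{\pi v}$ and $D_{\pi v'}$ are separated. Otherwise there would be $u\in D_{\pi v}$ and $u'\in D_{\pi v'}$ with $u'\in N(u)\subseteq N(\pi v)$. This would give $\pi v\in N(u')\subseteq N(\pi v')$, a contradiction. For separated $S,S'$, the vectors $(A\varepsilon)_S$ and $(A\varepsilon)_{S'}$ are thus functions of $\varepsilon$ on separated sets, and are independent.

Finally, if $\tilde W\in F_\pi(W)$ and $u\in D_v$, then $\tilde w_u\in U_{\pi u}(W)\subseteq U_{\pi v}(W)$. So $U_v(\tilde W)\subseteq U_{\pi v}(W)$, and both spaces have dimension $|D_v|$. The converse follows from $\tilde w_v\in U_v(\tilde W)$. ∎

## 6.2 Proof of Lemma 2.3

*Proof.* Put $\hat P_v=\operatorname{ext}_v(P_v)$.

*Step 1: extensions are nested.* Let $W$ be generic and $e\notin S$. By Fact 2, $e\in\operatorname{ext}_u(S)$ exactly when $U_u(W)$ contains a vector that is supported in $S\cup\{e\}$ and nonzero at $e$. If $u\in D_v$, then $U_u(W)\subseteq U_v(W)$, so $\operatorname{ext}_u(S)\subseteq\operatorname{ext}_v(S)$. Together with (1), this gives
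$$P_u\subseteq\hat P_u\subseteq\operatorname{ext}_v(P_u)=\operatorname{ext}_v(\hat P_u)\qquad(u\in D_v).\tag{5}$$

*Step 2: a symmetry matches the extended supports.* We show by induction on $|D_v|$ that
$$\{\hat P_u:u\in[v]\}=\{\hat P_u:u\in[\pi v]\}\quad\text{as multisets}.\tag{6}$$
Since $M_v=M_{\pi v}$, we have $\operatorname{ext}_v=\operatorname{ext}_{\pi v}$. Fact 3 and (5) give the multiset equality
$$\{\operatorname{ext}_v(\hat P_u):u\in D_v\}=\{\operatorname{ext}_v(\hat P_u):u\in D_{\pi v}\}.$$

The set $D_v\setminus[v]$ is a possibly empty union of classes $[u]$ with $|D_u|<|D_v|$. The permutation $\pi$ maps these onto the classes in $D_{\pi v}\setminus[\pi v]$. By induction, they contribute equal multisets to the two sides, and we remove them. Each remaining $u$ has $M_u=M_v$, so $\operatorname{ext}_v(\hat P_u)=\hat P_u$. This proves (6).

It follows that there is a permutation $\sigma$ that maps each $[v]$ onto $[\pi v]$ and satisfies $\hat P_{\sigma v}=\hat P_v$ for all $v$.

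*Step 3: extending the supports preserves generic properties.* For a family $S=(S_v)_{v\in V}$ with $v\in S_v$, let $\operatorname{Mat}(S)$ be the linear space of matrices whose row $v$ is supported in $S_v$. Almost all of its members are invertible. We claim that for every set $\mathcal E$,
$$U(W)\in\mathcal E\ \text{ a.e. on }\mathcal W
\iff U(W)\in\mathcal E\ \text{ a.e. on }\operatorname{Mat}(\hat P).\tag{7}$$

Row scaling does not change $U$, so we may replace $\mathcal W$ by $\operatorname{Mat}(P)$. We pass from $P$ to $\hat P$ one entry at a time. Suppose $P_x\subseteq S_x\subseteq\hat P_x$ for all $x$, and let $S'$ be obtained by adding some $e\in\hat P_u\setminus S_u$ to $S_u$.

By (5) and Fact 3, the family $(S_x)_{x\in D_u}$ lies between two presentations of $M_u$, so it presents $M_u$. By (1), $e$ is a coloop of the restriction of $M_u$ to $V\setminus S_u$.

Treat the free entries of $W\in\operatorname{Mat}(S)$ as indeterminates. Some linear combination $z$ of the rows in $D_u$ is then supported in $S_u\cup\{e\}$ and has $z_e=1$. Row $u$ vanishes outside $S_u$, so it can be omitted from the combination. By Cramer's rule, the coefficients can be chosen as rational functions of the rows in $D_u\setminus\{u\}$.

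Define a map
$$\operatorname{Mat}(S)\times\mathbb R\to\operatorname{Mat}(S')$$
by sending $(W,t)$ to the matrix $W'$ in which $w_u$ is replaced by $w_u+tz$. The other rows, and hence $z$, are unchanged. The inverse map is $t=W'_{ue}$, $w_u=w'_u-tz$. We thus have a diffeomorphism between the open sets of full measure on which the denominators do not vanish.

This row operation preserves invertibility. It also preserves every $U_v$, because $u\in D_v$ implies $D_u\subseteq D_v$. By Fubini's theorem, $U(W)\in\mathcal E$ holds almost everywhere on $\operatorname{Mat}(S)$ if and only if it does on $\operatorname{Mat}(S')$. Repeating the step proves (7).

*Step 4: permuting the rows.* For $W\in\operatorname{Mat}(\hat P)$, let $W^\sigma$ have $w_{\sigma v}$ as its row $v$. By Step 2, $W\mapsto W^\sigma$ is a linear automorphism of $\operatorname{Mat}(\hat P)$. Since $\sigma(D_v)=D_{\pi v}$, we have $U(W^\sigma)=\pi U(W)$.

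If $U(W)\in\mathcal E$ almost everywhere on $\mathcal W$, then the same holds on $\operatorname{Mat}(\hat P)$ by (7). Hence $\pi U(W)\in\mathcal E$ almost everywhere on $\operatorname{Mat}(\hat P)$. Applying (7) to the set $\{U:\pi U\in\mathcal E\}$ completes the proof. ∎

# Bibliography

[1] C. Améndola, P. Dettling, M. Drton, F. Onori and J. Wu. Structure learning for cyclic linear causal models. *UAI*, 2020.

[2] L. Babai. Graph isomorphism in quasipolynomial time. *STOC*, 2016.

[3] J. A. Bondy. Presentations of transversal matroids. *Journal of the London Mathematical Society*, 1972. See also J. A. Bondy and D. J. A. Welsh, *Quarterly Journal of Mathematics*, 1971, and J. E. Bonin, *An Introduction to Transversal Matroids*, 2010. Uniqueness goes back to J. H. Mason.

[4] H. Dai, I. Albrecht, P. Spirtes and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. *ICLR*, 2026.

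[5] J. Draisma, S. Kuhnt and P. Zwiernik. Groups acting on Gaussian graphical models. *Annals of Statistics*, 2013.

[6] M. Drton, M. Garrote-López, N. Nikov, E. Robeva and Y. S. Wang. Causal discovery for linear non-Gaussian models with disjoint cycles. arXiv:2507.10767, 2025.

[7] J. Edmonds. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 1967.

[8] R. Foygel, J. Draisma and M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics*, 2012.

[9] J. Köbler, U. Schöning and J. Torán. *The Graph Isomorphism Problem: Its Structural Complexity*. Birkhäuser, 1993.

[10] G. Lacerda, P. Spirtes, J. Ramsey and P. O. Hoyer. Discovering cyclic causal models by independent components analysis. *UAI*, 2008.

[11] E. M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *Journal of Computer and System Sciences*, 1982.

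[12] D. Rothenhäusler, C. Heinze, J. Peters and N. Meinshausen. backShift: learning causal cyclic graphs from unknown shift interventions. *NIPS*, 2015.

[13] S. Sullivant, K. Talaska and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics*, 2010.

[14] K. Talaska. Determinants of weighted path matrices. Preprint, 2012.

[15] D. Tramontano, Y. Kivva, S. Salehkaleybar, M. Drton and N. Kiyavash. Causal effect identification in LiNGAM models with latent confounders. *ICML*, 2024.

[16] D. Tramontano, M. Drton and J. Etesami. Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856.

[17] Causal effect identifiability in linear structural causal models with cycles. arXiv:2612.18781, 2026.
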